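# From Pretraining Loss to Few-Shot Risk: An Extrapolation Principle for Causal and Masked In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining controls a loss summed over context lengths, whereas in-context learning is judged at a single length $k$. We determine how the first controls the second, for causal and masked objectives and for arbitrary distributions of tasks. The governing quantity is $\bar\varepsilon_k$, the squared Hellinger accuracy with which a task can be estimated from $k/2$ examples. Our main theorem shows that the Bayes predictor, averaged over subsamples of the prompt, is exponentially close to a polynomial in the subsample size over a window of about $1/\bar\varepsilon_k$ lengths. It requires no smoothness and no bound on likelihood ratios. Consequently, any pretrained model can be converted, by extrapolating its own predictions, into a predictor whose $k$-shot excess risk is essentially $\bar\varepsilon_k$ times its excess pretraining loss. This holds for the autoregressive objective and for every masked objective whose visible lengths are spaced about $1/\bar\varepsilon_k$ apart. For a $d$-dimensional task family, $\widetilde O(d)$ mask sizes therefore suffice for all $k$. Both the factor and the spacing are optimal in the worst case, up to logarithms. We also obtain a model-free regret–Hellinger inequality and the minimax rate for learning the $k$-shot predictive distribution from $T$ tasks.

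## 1. Introduction

A pretrained language model can solve a new task from a few examples placed in its prompt (Brown et al., 2020). This ability, called *in-context learning* (ICL), has been observed in masked models as well as causal ones (Samuel, 2024). When tasks are drawn from a meta-distribution, the best in-context predictor is the Bayes predictor (Xie et al., 2022). The statistical problem is to understand how closely pretraining approaches it.

Existing guarantees are mostly of two kinds. Some train and test at one fixed length (Kim et al., 2024; Ma et al., 2025). Others study next-token training and bound the error averaged over all lengths (Jeon et al., 2024; Wakayama and Suzuki, 2025). Liu et al. (2026) separated the pretraining length $N$ from the inference length $k$ and treated masked and autoregressive objectives together. For Wasserstein–Lipschitz predictors trained on $T$ tasks, they bounded the $k$-shot excess risk of both objectives by
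$$T^{-1/s}+N^{-1/(d_x+d_y)}+k^{-1/(d_x+d_y)},$$
where $s$ is a dimension of the meta-distribution and $d_x+d_y$ is the dimension of an example.

That bound does not vanish as $T\to\infty$, because its proof compares every context with an infinite one. It therefore leaves open whether either objective learns the best $k$-shot predictor, and how fast. There are reasons for doubt on both sides. An autoregressive model can place all of its excess loss at one length. A masked objective can be nearly blind to mixture weights (Cai and Shi, 2026), and for general sources, untested lengths force a penalty that persists even at zero training error (Zhang et al., 2026). We thus ask: *which objectives control the $k$-shot excess risk at every $k$, and by what factor?*

We answer this through a structural property of Bayesian prediction. Let $\bar\varepsilon_k$ be the squared Hellinger accuracy attainable from $k/2$ examples, so that $\bar\varepsilon_k=\widetilde O(d/k)$ for a $d$-dimensional family. Our contributions are as follows.

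- We prove that the $k$-shot Bayes predictor is, up to an exponentially small error, a signed combination of Bayes predictors on smaller subsamples of the prompt. The coefficients depend only on the lengths used (Theorem 1).

- We deduce that any model with excess pretraining loss $\mathcal E$ per task yields $k$-shot excess risk $\widetilde O(\bar\varepsilon_k\mathcal E)$ at every $k<N$ (Theorem 2). For empirical risk minimization over a well-specified class of metric entropy $\log\mathcal N$, this gives $\widetilde O(\bar\varepsilon_k\log\mathcal N/T)$ (Theorem 3). The results cover the autoregressive objective and masked objectives with $\widetilde O(\sum_{k<N}\bar\varepsilon_k)$ mask sizes.

- We prove a regret–Hellinger inequality for arbitrary dominated models (Theorem 4). It gives the worst-case minimax rate $\widetilde\Theta(\bar\varepsilon_k\log|\mathscr P|/T)$ for the predictive distribution over a finite class $\mathscr P$ of meta-distributions (Theorem 5).

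- We show that neither the factor $\bar\varepsilon_k$ nor the number of mask sizes can be improved by more than logarithmic factors (Theorem 6 and Corollary 7).

**Notation.** We write $[n]=\{1,\dots,n\}$, $Z_{1:n}=(Z_1,\dots,Z_n)$ and $\mu(\phi)=\int\phi\,d\mu$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. The squared Hellinger distance is $H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le2$. The constants $C$ and those hidden in $\lesssim$ are universal. The notation $\widetilde O$ also hides powers of $\log N$ and $\log(1/\delta)$, where $\delta$ is the confidence parameter introduced below.

## 2. Statistical Model for In-Context Learning

Examples $Z=(X,Y)$ lie in $\mathcal Z=\mathcal X\times[0,1]$. Tasks are distributions $\rho_\theta$ on $\mathcal Z$, indexed by $\theta\in\Theta$. They have jointly measurable densities $p_\theta$ with respect to one $\sigma$-finite measure, and all spaces are standard Borel. A task $\theta$ is drawn from a meta-distribution $\mathbb P$. Given $\theta$, the examples $Z_1,Z_2,\dots$ and the query pair $(X,Y)$ are i.i.d. from $\rho_\theta$. The regression function of $\rho_\theta$ is $m_\theta$.

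A predictor is a sequence $f=(f_n)$ of measurable maps $f_n:\mathcal Z^n\times\mathcal X\to[0,1]$. It may depend on the order of the examples. Under squared loss, the Bayes predictor is $f_n^*=\mathbb E[Y\mid Z_{1:n},X]$, and the $n$-shot excess risk is
$$\Delta_n(f):=\mathbb E(Y-f_n)^2-\mathbb E(Y-f^*_n)^2=\|f_n-f_n^*\|^2.$$

**Definition 1 (Estimation profile).** Fix $0<\delta\le e^{-2}$. A nonincreasing sequence $\varepsilon_n\in[\frac1{n+1},2]$, $n\ge0$, is a *profile* for $\mathbb P$ if there are estimators $\hat\rho_n=\hat\rho_n(Z_{1:n})$ with
$$\Pr\{H^2(\hat\rho_n,\rho_\theta)>\varepsilon_n\}\le\delta\qquad\text{for all }n.$$
We put $\bar\varepsilon_k:=\varepsilon_{\lfloor k/2\rfloor}$ and $r:=\lceil\log(1/\delta)\rceil$.

**Relation to standard estimation rates.** Every meta-distribution has a profile, since $\varepsilon_n\equiv2$ qualifies. If the tasks can be covered by $e^{D}$ Hellinger balls of radius $\eta$, robust testing gives $\varepsilon_n\lesssim\eta^2+(D+r)/n$ (Birgé, 2006). Covering numbers $(C/\eta)^d$ thus give $\varepsilon_n\lesssim(d\log n+r)/n$ for $n\ge2$, and we call such a family $d$-dimensional. Nonparametric families give their usual rates. These bounds hold for every $\mathbb P$ on the family.

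## 3. Pretraining Objectives for In-Context Learning

A *schedule* is a nonempty set $S\subseteq\{0,\dots,N-1\}$ of visible lengths. For $n\in S$, let $b_n$ be the distance from $n$ to the next element of $S\cup\{N\}$. The loss on one task is
$$L_S(f;z_{1:N}):=\sum_{n\in S}\ \sum_{i=n+1}^{n+b_n}\big(y_i-f_n(z_{1:n},x_i)\big)^2 .$$
The empirical risk $\widehat R_S(f)$ averages $L_S$ over $T$ independent tasks and over a fixed nonempty set of orderings of the $N$ examples. The excess pretraining loss is
$$\mathcal E_S(f):=\mathbb E L_S(f)-\mathbb E L_S(f^*)=\sum_{n\in S}b_n\Delta_n(f).$$

**Masked objective.** Take all orderings. For each $n\in S$, the model then sees $n$ randomly chosen examples and is scored, with weight $b_n$, by its mean loss on the masked labels. The leave-one-out objective of Liu et al. (2026) is the case $S=\{N-1\}$.

**Autoregressive objective.** Take one ordering and $S=\{0,\dots,N-1\}$. Then $\mathcal E_S(f)=\sum_{n<N}\Delta_n(f)$.

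**Definition 2 (Admissible schedule).** Let $c_0>0$ be the universal constant fixed in Appendix A.2, and set
$$h_n:=\max\Big\{1,\Big\lfloor \frac{c_0}{r^6\,\bar\varepsilon_n}\Big\rfloor\Big\}.$$
A schedule is *admissible* if $0\in S$ and $b_n\le h_n$ for all $n\in S$.

The autoregressive schedule is always admissible. The greedy schedule, which steps from $n$ to $n+h_n$, is admissible and satisfies
$$|S|\lesssim r^6\sum_{n<N}\varepsilon_n. \tag{1}$$
This is $\widetilde O(d)$ for a $d$-dimensional family. The bound is verified in Appendix A.2.

## 4. Extrapolation in the Context Length

Consider a prompt with $k$ examples and a function $g_n$ of $n\le k$ examples and the query. Let $\mathsf A_ng_n$ be the average of $g_n(Z_{i_1},\dots,Z_{i_n},X)$ over all ordered tuples of distinct indices in $[k]$.

**Theorem 1 (Extrapolation of Bayes predictors).** *There is a universal constant $C_1\ge1$ with the following property. Let $\phi:\Theta\times\mathcal X\to[0,1]$ be measurable, and put $g_n=\mathbb E[\phi(\theta,X)\mid Z_{1:n},X]$. Let $r\ge2$ and $1\le w\le k$ be any integers. Suppose that some estimator based on $Z_{1:k-w}$ satisfies $\Pr\{H^2(\hat\rho,\rho_\theta)>\varepsilon\}\le\delta$. Let $(c_n)_{k-w\le n\le k}$ be real numbers such that $\sum_nc_nP(n)=P(k)$ for every polynomial $P$ of degree less than $r$. Then*
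$$\Big\|g_k-\sum_{n}c_n\,\mathsf A_ng_n\Big\|\le(1+\|c\|_1)\Big[(C_1r^4w\varepsilon)^{r/2}+2\sqrt\delta\Big].$$
*The same holds with the query $X$ deleted throughout.*

The choice $\phi(\theta,x)=m_\theta(x)$ gives $g_n=f^*_n$. The meta-distribution may be discrete or multimodal, tasks may have different supports, and a single example may change the posterior completely. After averaging over subsamples, all of these effects still vary like a low-degree polynomial in $n$. The proof is given in Appendix A.1.

Combining subsample averages to cancel polynomial terms is the idea of the higher-order jackknife (Quenouille, 1956; Schucany et al., 1971). The closest results we know concern Gaussian noise. Gatmiry et al. (2026) approximate diffusion scores by polynomials in time, using expansions in independent posterior draws, and arXiv:2612.27482 fits such polynomials between noise levels. Our proof also uses posterior draws. Since there is no Gaussian kernel to differentiate, it rests on an exact finite-difference identity and on a decoupling inequality that needs only Hellinger closeness.

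## 5. Few-Shot In-Context Learning

Fix an admissible schedule $S$ and $k<N$. We define a $k$-shot predictor $\mathsf J_kf$ from any predictor $f$.

- If $h_k=1$, then $k\in S$. Put $S_k=\{k\}$ and $\mathsf J_kf=f_k$.
- If $h_k\ge2$, put $w=16r^2h_k$ and $S_k=S\cap[k-w,k]$. Fit a polynomial of degree less than $r$ to the points $(n,\mathsf A_nf_n)$, $n\in S_k$, by least squares with weights $b_n$. Let $\mathsf J_kf$ be its value at $k$, clipped to $[0,1]$.

The rule evaluates $f$ only at lengths used in pretraining. It depends on $\mathbb P$ only through the profile.

**Theorem 2 (From pretraining loss to $k$-shot risk).** *For every meta-distribution, admissible schedule $S$, predictor $f$ and $k<N$,*
$$\Delta_k(\mathsf J_kf)\ \lesssim\ r^6\,\bar\varepsilon_k\,\mathcal E_S(f)+r^2\delta. \tag{2}$$
*The bound remains true with $\mathcal E_S(f)$ replaced by $\sum_{n\in S_k}b_n\Delta_n(f)$.*

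Theorem 2 assumes nothing about the architecture or how it was trained. Without post-processing, the autoregressive objective guarantees only $\Delta_k\le\mathcal E_S$, and a masked objective guarantees nothing at $k\notin S$. For a $d$-dimensional family and $k\asymp N$, (2) bounds the error at length $k$ by $\widetilde O(d)$ times the average error per position.

Signed weights are what make this possible. Convex averaging of shorter-context predictions, as in online-to-batch conversion or in Zhang et al. (2026), leads to a bound containing the difference of the Bayes risks at the two lengths. Here that term is replaced by $r^2\delta$. The proof is deferred to Appendix A.2.

We next turn to finitely many tasks. Suppose that all tasks and all estimators $\hat\rho_n$ have the same input law $\nu$, and let $\hat m_n$ be the regression function of $\hat\rho_n$. Let $f^\flat_n(z_{1:n},\cdot)$ be the projection of $f_n(z_{1:n},\cdot)$ onto the $L^2(\nu)$ ball of radius $\sqrt{\varepsilon_n}$ around $\hat m_n$. This limits the loss on tasks too rare to have appeared in pretraining.

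**Theorem 3 (Unified $k$-shot excess risk bound).** *In this setting, let $S$ be admissible and $\delta\le1/(TN^2)$. Let $\mathcal F$ be a class of predictors with a $1/(TN)$-net of size $\mathcal N$ in the supremum norm, and let $\hat f$ minimize $\widehat R_S$ over $\mathcal F$. Then, for every $k<N$,*
$$\mathbb E\,\Delta_k(\mathsf J_k\hat f^\flat)\ \lesssim\ r^6\,\bar\varepsilon_k\Big(\inf_{f\in\mathcal F}\mathcal E_S(f)+\frac{1+\log\mathcal N}{T}\Big).$$

The inference-time accuracy and the pretraining error multiply in this bound, whereas they add in the bound of Liu et al. (2026). For a well-specified class and a $d$-dimensional family, the rate is $\widetilde O(d\log\mathcal N/(kT))$. A single model attains it at all $k<N$, whether it is trained autoregressively or with $\widetilde O(d)$ mask sizes.

For comparison, the estimation error in Wakayama and Suzuki (2025) is $\widetilde O(m/(NT)+1/T)$, for a uniform-attention Transformer with $m$ features. Their bound applies to the unprocessed model, but only on average over $k$. The proof of Theorem 3 is deferred to Appendix A.3.

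## 6. Predictive Distributions and Data Allocation

We now consider models that output a distribution for the next example and are themselves Bayesian, possibly with the wrong meta-distribution $\mathbb Q$. Such models need no extrapolation step. Write $\mathbb P^{(n)},\mathbb Q^{(n)}$ for the laws of $Z_{1:n}$, and $\mathsf p_k,\mathsf q_k$ for the conditional laws of $Z_{k+1}$ given $Z_{1:k}$. Meta-distributions *share a profile* if Definition 1 holds for all of them with the same sequence and the same estimators.

**Theorem 4 (Model-free regret–Hellinger inequality).** *If $\mathbb P$ and $\mathbb Q$ share a profile, then for every $k$,*
$$\mathbb E_{\mathbb P}\min\{H^2(\mathsf p_k,\mathsf q_k),\bar\varepsilon_k\}\ \lesssim\ r^6\,\bar\varepsilon_k\,H^2\big(\mathbb P^{(k+1)},\mathbb Q^{(k+1)}\big)+\sqrt\delta .$$

At $k=N-1$, the left side is a leave-one-out error. The Hellinger term on the right is at most the total autoregressive excess log loss. The theorem therefore compares the two pretraining criteria directly.

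Inequalities of this type are central in empirical Bayes theory. They were proved for Gaussian mixtures by Jiang and Zhang (2009) and sharpened by Chen and Wu (2026), who also use polynomial approximation and review the Poisson analogues. Those results have better logarithmic factors but rely on the form of the likelihood. Our truncation plays the role of the regularization of Jiang and Zhang. The proof is deferred to Appendix A.4.

**Theorem 5 (Minimax rate for the predictive distribution).**

*(i) Let $\mathscr P$ be a finite class of at least two meta-distributions sharing a profile, with $\delta\le(TN)^{-2}$. Let $\hat{\mathsf q}_k$ be the predictive law of the maximum likelihood estimate in $\mathscr P$. Set $\hat{\mathsf p}_k=\hat{\mathsf q}_k$ if $H^2(\hat{\mathsf q}_k,\hat\rho_k)\le4\bar\varepsilon_k$, and $\hat{\mathsf p}_k=\hat\rho_k$ otherwise. Then, for all $k<N$,*
$$\max_{\mathbb P\in\mathscr P}\mathbb E\,H^2(\mathsf p_k,\hat{\mathsf p}_k)\lesssim r^6\,\bar\varepsilon_k\,\frac{\log|\mathscr P|}{T}.$$

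*(ii) Let $k\ge L\ge2$ and $1\le K\le\min\{2T,e^{k/L}\}$ be integers. There is a class with $|\mathscr P|=2^K$ that shares, for every $\delta$, a profile with $\bar\varepsilon_k=2/L$, and for which every estimator and every $N$ satisfy*
$$\max_{\mathbb P\in\mathscr P}\mathbb E\,H^2(\mathsf p_k,\hat{\mathsf p}_k)\gtrsim\bar\varepsilon_k\,\frac{\log|\mathscr P|}{T}.$$

Apart from logarithms, the rate does not depend on $N$ once $N>k$. Under a budget $TN=B$ with $N>k$, the allocation $N=k+1$ is therefore optimal in the worst case, up to logarithms. It gives the rate $\widetilde O(k\bar\varepsilon_k\log|\mathscr P|/B)$. For a $d$-dimensional family this is $\widetilde O(d\log|\mathscr P|/B)$ for every $k$. The proof is deferred to Appendix A.5.

## 7. Optimality of the Conversion and of the Schedule

**Theorem 6 (Errors confined to a window).** *Let $k\ge L\ge2$ be integers and $\varepsilon_n=\max\{2/L,1/(n+1)\}$. There are two meta-distributions $\mathbb P^+,\mathbb P^-$ sharing this profile for every $\delta$, and a predictor $f$, such that:*

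*(i) under both, $\Delta_n(f)\lesssim L^{-2}e^{-|n-k|/L}$ for all $n$;*

*(ii) every predictor $g$ has $\Delta_k(g)\gtrsim L^{-2}$ under at least one of them.*

For the autoregressive schedule, (i) gives $\mathcal E_S(f)\lesssim1/L$, while $\bar\varepsilon_k=2/L$. By (ii), no way of post-processing $f$ can replace the factor $\bar\varepsilon_k$ in (2) by one of smaller order. The same example determines how many mask sizes are needed.

**Corollary 7 (Number of mask sizes).** *Let $N$ be sufficiently large, $2\le L\le N/2$ and $\delta=N^{-3}$, and take the profile of Theorem 6. Suppose that, for a schedule $S$, some rule in place of $\mathsf J_k$ satisfies (2) for all $k<N$, all $f$ and all meta-distributions with this profile. Then $S$ has a point within $O(\bar\varepsilon_k^{-1}\log N)$ of every $k\in[L,N)$, and*
$$|S|\gtrsim\frac1{\log N}\sum_{n<N}\varepsilon_n .$$

This matches (1) up to logarithms. In particular, the leave-one-out objective does not in general control lengths much more than $1/\bar\varepsilon_k$ below $N$.

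The construction is a random codebook with reweighted codewords, in the spirit of the lower bounds of Cai and Shi (2026) and Zhang et al. (2026). Its additional feature is that each example carries information of order only $1/L$. The proofs are deferred to Appendix A.6.

## 8. Conclusion

Bayes predictors at nearby context lengths determine one another, at a resolution set by how accurately a task can be estimated. This one property gives the factor relating pretraining loss to $k$-shot risk, the mask sizes needed to match the autoregressive guarantee, and a regret–Hellinger inequality for general models.

**Limitations.** The examples are conditionally i.i.d., and optimization is not analyzed. Theorems 2 and 3 concern a post-processed predictor. Approximating it by $m$ random forward passes adds variance at most $36r^2/m$. Theorems 3 and 5(i) use a reference estimator for the task family, and Theorem 3 also uses the input law. The lower bounds are worst-case statements for a given profile, so particular families may admit better rates. For squared loss we prove that the conversion in Theorem 2 is optimal, but not that Theorem 3 is minimax. The exponent in $r^6$ has not been optimized.

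## Appendix A. Technical Lemmas and Proofs

### A.1 Proof of Theorem 1

We first work in a local setting. Fix $\theta_0$ and a probability measure $\mu$ on $\Theta$ such that $H^2(\rho_\theta,\rho_{\theta_0})\le\eta$ for $\mu$-almost every $\theta$. Let the $Z_i$ be i.i.d. from $\rho_{\theta_0}$, and put $\ell_i(\theta)=p_\theta(Z_i)/p_{\theta_0}(Z_i)$. For such $\theta$,
$$\mathbb E\big(\sqrt{\ell_i(\theta)}-1\big)^2\le\eta,\qquad 1-\eta/2\le\mathbb E\sqrt{\ell_i(\theta)}\le1. \tag{3}$$
A set used as a subscript on a function denotes a product, as in $\ell_A=\prod_{i\in A}\ell_i$. Assume that $\mu(\ell_A)>0$ almost surely for every finite $A$, and let $\mu^A=\ell_A\mu/\mu(\ell_A)$ be the posterior.

**Lemma 8 (Decoupling).** *Let $D$ be a set of $d\ge1$ indices. Put $V_i=16d^2(\sqrt{\ell_i}-1)^2$ and $v_i=\min\{1,V_i\}$. Let $B_1,\dots,B_s$ be disjoint sets with union $D$, and let $A_1,\dots,A_s\subseteq D$ be arbitrary. Then*
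$$\mathbb E\prod_{a=1}^s\mu^{A_a}(v_{B_a})\le(128\,d^3\eta)^d .$$

*Proof.* The difficulty is that the measures and the integrands depend on the same examples. We reveal the examples in stages.

For $I\subseteq D$, let $\Phi(I)=\prod_a\mu^{A_a}(v_{B_a\setminus I})$. This is nondecreasing in $I$, and $\Phi(D)=1$. For $I\ne D$, let $a$ be the first index with $B:=B_a\setminus I\neq\emptyset$, and put $\lambda_I=\mu^{A_a\cap I}$. The measure $\lambda_I$ depends only on the examples indexed by $I$. We claim that
$$\Phi(I)\le8\sum_{\emptyset\ne J\subseteq D\setminus I}\lambda_I(V_J)\,\Phi(I\cup J). \tag{4}$$

Let $\Omega=\{\theta:V_i(\theta)<1\text{ for all }i\in D\setminus I\}$. If $\lambda_I(\Omega)<1/2$, then $1\le2\sum_{i\in D\setminus I}\lambda_I(V_i)$, and (4) follows from the monotonicity of $\Phi$.

Suppose instead that $\lambda_I(\Omega)\ge1/2$. On $\Omega$ we have $\ell_{A_a\setminus I}\ge(1-\frac1{4d})^{2d}\ge\frac12$, so $\lambda_I(\ell_{A_a\setminus I})\ge\frac14$. Everywhere, $\ell_i\le(1+\frac1{4d})^2\max\{1,V_i\}$ and $v_i\max\{1,V_i\}=V_i$. Hence
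$$v_B\,\ell_{A_a\setminus I}\le2V_B\prod_{i\in D\setminus(I\cup B)}(1+V_i)=2\sum_{B\subseteq J\subseteq D\setminus I}V_J .$$
It follows that $\mu^{A_a}(v_B)\le8\sum_{B\subseteq J\subseteq D\setminus I}\lambda_I(V_J)$. Since $\Phi(I)=\mu^{A_a}(v_B)\,\Phi(I\cup B)$, monotonicity again gives (4).

Iterating (4) from $I=\emptyset$ yields
$$\Phi(\emptyset)\le8^d\sum_{(J_1,J_2,\dots)}\ \prod_l\lambda_{J_1\cup\dots\cup J_{l-1}}(V_{J_l}),$$
where the sum runs over the at most $d^d$ ordered partitions of $D$. In each product, integrate the examples of the last block first, then those of the preceding block, and so on. By independence and (3), block $J_l$ contributes at most $(16d^2\eta)^{|J_l|}$. The total is at most $8^dd^d(16d^2\eta)^d$. ∎

Fix $\phi:\Theta\to[0,1]$ and put $F(A)=\mu^A(\phi)$. For disjoint $A_0$ and $B$, define the mixed difference
$$\partial_BF(A_0)=\sum_{A\subseteq B}(-1)^{|B\setminus A|}F(A_0\cup A).$$

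**Lemma 9 (Mixed differences of a posterior mean).** *There is a universal $C_2\ge1$ such that, whenever $C_2r^4n\eta\le1$,*
$$\Big\|\sum_{B\subseteq[n],\,|B|=r}\partial_BF(\emptyset)\Big\|^2\le(C_2r^4n\eta)^r .$$

*Proof.* **Step 1: an exact difference identity.** Define
$$t_i(\theta,\theta')=\frac{\ell_i(\theta)-\ell_i(\theta')}{\ell_i(\theta)+\ell_i(\theta')}\in[-1,1],$$
with $0/0=0$. For $i\notin A$ and any bounded $\Psi$, which may depend on the data,
$$\mu^{A\cup\{i\}}(\Psi)-\mu^A(\Psi)=\iint\big(\Psi(\theta)-\Psi(\theta')\big)\,t_i(\theta,\theta')\,\mu^{A\cup\{i\}}(d\theta)\,\mu^A(d\theta'). \tag{5}$$
Indeed, the integrand is symmetric in $(\theta,\theta')$. The density $\ell_i(\theta)/\mu^A(\ell_i)$ with respect to $\mu^A\otimes\mu^A$ can therefore be replaced by $(\ell_i(\theta)+\ell_i(\theta'))/(2\mu^A(\ell_i))$. The right side becomes $\operatorname{Cov}_{\mu^A}(\Psi,\ell_i)/\mu^A(\ell_i)$, which equals the left side.

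**Step 2: expansion.** A *term of size $s$* is a random variable
$$\int\psi(\theta_1,\dots,\theta_s)\prod_{(i,a,b)\in\mathcal L}t_i(\theta_a,\theta_b)\ \prod_{a=1}^s\mu^{A_a}(d\theta_a),$$
where $\psi$, the finite list $\mathcal L$ and the sets $A_a$ are nonrandom, and $|\psi|\le1$. The *multiplicity* of $i$ is the number of factors $t_i$.

Suppose two terms of size $s$ differ only by inserting $i$ into one set $A_a$. By (5), their difference is a sum of two terms of size $s+1$. In these, the multiplicity of $i$ has increased by one and the other multiplicities are unchanged. No index other than $i$ has been added to the union of the sets.

We claim that $\partial_BF(A_0)$ is a sum of at most $2^{|B|}|B|!$ terms of size $|B|+1$, with multiplicity one on $B$ and zero elsewhere. Their sets have the form $A_0\cup A_a$ with $A_a\subseteq B$, and $\psi,\mathcal L,A_a$ do not depend on $A_0$. This is clear for $B=\emptyset$. For the induction step, write
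$$\partial_{B\cup\{i\}}F(A_0)=\partial_BF(A_0\cup\{i\})-\partial_BF(A_0),$$
and insert $i$ into the $|B|+1$ sets of each term one at a time.

Now let $|B|=|B'|=r$ and $u=|B\cup B'|$. The product $\partial_BF(\emptyset)\,\partial_{B'}F(\emptyset)$ is a sum of at most $(2r)^{2r}$ terms of size $2r+2$. Indices in $B\cap B'$ have multiplicity two, and the $2u-2r$ indices in $B\triangle B'$ have multiplicity one.

Treat each $i\in B\triangle B'$ in turn, deleting it from the sets of every term one set at a time. A term of size $s$ becomes one term in which $i$ belongs to no set, plus at most $2s$ terms of size $s+1$ in which $i$ has multiplicity two. Sizes never exceed $2u+2$. We end with at most
$$(2r)^{2r}(4u+5)^{2u-2r}\le(9u)^{2u}$$
terms. In each, every index of $B\cup B'$ is either *free* (it has multiplicity one and belongs to no set) or *doubled* (it has multiplicity two).

**Step 3: expectation of one term.** Write $x=\sqrt{\ell_i(\theta)}$ and $y=\sqrt{\ell_i(\theta')}$, so that $t_i=(x^2-y^2)/(x^2+y^2)$. Taylor's formula near $(1,1)$, together with $|t_i|\le1$ elsewhere, gives
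$$|t_i-(x-y)|\le C\big[(x-1)^2+(y-1)^2\big].$$
By (3), $|\mathbb E\,t_i(\theta,\theta')|\le C\eta$. A free example occurs in exactly one factor and in none of the measures. Integrating it out therefore produces a factor bounded by $C\eta$.

Let $D$ be the set of doubled indices and $d=|D|$. All sets of the term are contained in $D$. If $d\ge1$, define $v_i$ as in Lemma 8. Then
$$t_i(\theta,\theta')^2\le v_i(\theta)+v_i(\theta').$$
This is trivial if one of the two summands equals $1$. Otherwise $x,y\ge\frac34$, and it follows from $|t_i|\le\frac43|x-y|$.

The product of the two factors of a doubled index $i$ is thus bounded in absolute value by half a sum of four values of $v_i$. Expand the product over $D$ and apply Lemma 8. The expectation of the term is at most
$$(C\eta)^{u-d}\,2^d(128d^3\eta)^d\le(C'u^3\eta)^u$$
in absolute value. The last bound also holds when $d=0$.

**Step 4: summation.** Steps 2 and 3 give $|\mathbb E\,\partial_BF(\emptyset)\partial_{B'}F(\emptyset)|\le(Cu^5\eta)^u$. At most $\binom nu3^u\le(3en/u)^u$ pairs $(B,B')$ have a union of size $u$. The second moment is therefore at most $\sum_{u=r}^{2r}(C''r^4n\eta)^u$. Taking $C_2=2C''$ and summing the geometric series proves the lemma. ∎

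**Lemma 10 (Low-order approximation).** *Let $r\ge2$, $|A|\le w$ and $C_2r^4w\eta\le1$. Put $G(A)=\sum_{B\subseteq A,\,|B|<r}\partial_BF(\emptyset)$. Then*
$$\|F(A)-G(A)\|\le(4C_2r^4w\eta)^{r/2}.$$

*Proof.* Let $a=|A|$, and let $\beta_j$ be the average of $F$ over the $j$-subsets of $A$. The forward difference $\nabla^s\beta_j$ is the average of $\partial_BF(A_0)$ over disjoint $A_0,B\subseteq A$ with $|A_0|=j$ and $|B|=s$. Newton's formula with remainder reads
$$F(A)=\beta_a=\sum_{s<r}\binom as\nabla^s\beta_0+\sum_{n=r}^a\frac rn\binom nr\nabla^r\beta_{a-n}.$$
The first sum is $G(A)$. The quantity $\binom nr\nabla^r\beta_{a-n}$ is an average, over sets $A_0$ of size $a-n$, of
$$\sum_{B\subseteq A\setminus A_0,\ |B|=r}\partial_BF(A_0).$$
Condition on the examples in $A_0$ and apply Lemma 9 to $\mu^{A_0}$. Each such sum has norm at most $(C_2r^4n\eta)^{r/2}$. Finally, $\sum_{n\le a}\frac rn n^{r/2}\le ra^{r/2}\le(4w)^{r/2}$. ∎

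*Proof of Theorem 1.* Take $C_1=16C_2$. We may assume $C_1r^4w\varepsilon\le1$, since otherwise the bound is trivial. Put $n_0=k-w$ and $W=\{n_0+1,\dots,k\}$. For $A\subseteq W$, let $g(A)$ be the conditional mean of $\phi(\theta,X)$ given $X$ and the examples indexed by $[n_0]\cup A$. For a function $U$ on subsets of $W$, define
$$\Xi(U)=U(W)-\sum_nc_n\operatorname*{avg}_{A\subseteq W,\ |A|=n-n_0}U(A).$$
Averaging $\Xi(g)$ over all permutations of the $k$ examples gives $g_k-\sum_nc_n\mathsf A_ng_n$. By exchangeability, it suffices to bound $\|\Xi(g)\|$.

Let $E=\{H^2(\hat\rho,\rho_\theta)\le\varepsilon\}$. Let $\mu$ be the conditional law of $\theta$ given $Z_{1:n_0}$, $X$ and $E$. Any two tasks in the ball defining $E$ are within squared Hellinger distance $4\varepsilon$.

On $E$, condition on $Z_{1:n_0}$, $X$ and the true task $\theta_0$. We are then in the local setting with $\eta=4\varepsilon$ and the function $\phi(\cdot,X)$. The condition $\mu(\ell_A)>0$ holds almost surely, because $\theta_0$ has law $\mu$ and a mixture density is positive almost surely under the mixture.

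By Bayes' formula, $F(A)$ is the conditional mean that defines $g(A)$, with $E$ added to the conditioning. Hence $|g(A)-F(A)|$ is at most the conditional probability of $E^c$, and $\|\mathbf 1_E(g(A)-F(A))\|\le\sqrt\delta$. Also $\|\mathbf 1_{E^c}\Xi(g)\|\le(1+\|c\|_1)\sqrt\delta$.

A uniform $j$-subset of $W$ contains a given $B\subseteq W$ with probability $\binom j{|B|}/\binom w{|B|}$. This is a polynomial of degree $|B|$ in $j$. The average of $G$ over $j$-subsets is thus a polynomial of degree less than $r$, and so $\Xi(G)=0$. Lemma 10 now gives
$$\|\mathbf 1_E\,\Xi(F)\|=\|\mathbf 1_E\,\Xi(F-G)\|\le(1+\|c\|_1)(C_1r^4w\varepsilon)^{r/2}.$$
Adding the three contributions proves the theorem. The argument is unchanged if $X$ is omitted. ∎

### A.2 Proof of Theorem 2 and of (1)

Set $c_0=1/(16eC_1)$. The sequence $h_n$ is nondecreasing, and $1/h_k\le2r^6\bar\varepsilon_k/c_0$. If $h_k=1$, then $b_n=1$ for all $n\in S$ with $n\le k$. Hence $k\in S$, and the claim is immediate.

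Let $h=h_k\ge2$ and $w=16r^2h$. Since $\bar\varepsilon_k\ge2/(k+2)$ and $r\ge2$, we have $k\ge2$ and
$$w\le\frac{c_0(k+2)}2\le\frac k2,\qquad (C_1r^4w\bar\varepsilon_k)^{r/2}\le e^{-r/2}\le\sqrt\delta. \tag{6}$$
By admissibility, $0\in S$ and $b_n\le h$ for all $n\in S$ with $n\le k$. Thus $S$ meets every closed subinterval of $[k-w,k]$ of length $h$.

By Lemma 11(a) in Appendix B, the unclipped predictor is $\sum_{n\in S_k}c_n\mathsf A_nf_n$. The weights reproduce polynomials of degree less than $r$, and satisfy $\sum c_n^2/b_n\le2/h$ and $\|c\|_1\le6r$.

Exchangeability gives $\|\mathsf A_n(f_n-f_n^*)\|^2\le\Delta_n(f)$. By the triangle and Cauchy–Schwarz inequalities,
$$\Big\|\sum_nc_n\mathsf A_n(f_n-f^*_n)\Big\|^2\le\frac2h\sum_{n\in S_k}b_n\Delta_n(f).$$
Since $k-w\ge k/2$, Theorem 1 applies with $\varepsilon=\bar\varepsilon_k$. Together with (6), it gives
$$\Big\|f^*_k-\sum_nc_n\mathsf A_nf_n^*\Big\|\le3(1+6r)\sqrt\delta.$$
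Clipping does not increase the distance to $f_k^*$, so Theorem 2 follows.

For (1), consider a point $n$ of the greedy schedule other than the last. By (6), $h_n\le\max\{1,n\}$, so every integer $i\in[n,n+h_n)$ satisfies $i\le2n$. Therefore
$$1=\sum_{n\le i<n+h_n}\frac1{h_n}\le\frac{2r^6}{c_0}\sum_{n\le i<n+h_n}\varepsilon_{\lfloor i/4\rfloor}.$$
Summing over $n$ and using $\varepsilon_0\ge1$ proves (1). ∎

### A.3 Proof of Theorem 3

We use the exponential-moment method of Zhang (2006). As in Foster et al. (2024), it controls a truncated sum of errors along the sequence. Write $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ for the norm and inner product of $L^2(\nu)$.

**Step 1: a localized Bayes predictor.** Labels lie in $[0,1]$ and total variation is at most $H$, so $\|\hat m_n-m_\theta\|_\nu\le H(\hat\rho_n,\rho_\theta)$. Let $E_n$ be the event that $\|\hat m_j-m_\theta\|_\nu^2\le\varepsilon_j$ for all $j\in S$ with $j\le n$. Put $E=E_{N-1}$, so that $\Pr(E^c)\le N\delta$. Define
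$$f^\circ_n(Z_{1:n},x)=\frac{\mathbb E[m_\theta(x)\mathbf 1_{E_n}\mid Z_{1:n}]}{\Pr(E_n\mid Z_{1:n})},$$
with $f_n^\circ=\hat m_n$ where the denominator vanishes. By convexity, $f_n^\circ$ lies in the ball onto which we project. Moreover $|f^\circ_n-f_n^*|\le\Pr(E_n^c\mid Z_{1:n})$, so $\Delta_n(f^\circ)\le N\delta$.

For a predictor $f$, put
$$W(f)=L_S(f)-L_S(f^\circ),\qquad U(f)=\sum_{n\in S}b_n\|f_n-f_n^\circ\|_\nu^2,\qquad u(f)=\mathbb E\min\{U(f),8\}.$$
Then $|W(f)|\le N$ and $\mathbb EW(f)\le\mathcal E_S(f)$.

**Step 2: one task.** Fix $n\in S$ and condition on $Z_{1:n}$. Write $g=f_n-f^\circ_n$ and $\lambda=1/16$. The loss difference $\xi$ at one target satisfies $|\xi|\le\min\{1,2|g(X_i)|\}$. Given $\theta$, its mean is $\|g\|_\nu^2-2\langle g,m_\theta-f_n^\circ\rangle_\nu$. Let $W_n$ be the sum of these differences over the $b_n$ targets. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
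$$\mathbb E[e^{-\lambda W_n}\mid\theta,Z_{1:n}]\le\exp\big\{-(\lambda-4\lambda^2)b_n\|g\|_\nu^2+2\lambda b_n\langle g,m_\theta-f_n^\circ\rangle_\nu\big\}.$$

Given $Z_{1:n}$ and $E_n$, the inner product has mean zero and lies in an interval of length $2\sqrt{\varepsilon_n}\|g\|_\nu$. Admissibility gives $b_n\varepsilon_n\le2$. By Hoeffding's lemma, averaging over $\theta$ contributes a factor of at most $\exp(4\lambda^2b_n\|g\|_\nu^2)$. Hence
$$\mathbb E\big[\exp\{-W_n/16+b_n\|g\|_\nu^2/32\}\,\big|\,Z_{1:n},E_n\big]\le1.$$

The events $E_n$ decrease, and the factors from earlier blocks are functions of $Z_{1:n}$. Integrating the blocks from last to first gives $\mathbb E[\mathbf 1_Ee^{-W/16+U/32}]\le1$. By Cauchy–Schwarz,
$$\mathbb E[\mathbf 1_Ee^{-W/32}]\le(\mathbb Ee^{-U/32})^{1/2}\le e^{-u(f)/128}.$$
Since $u(f)\le8$, it follows that
$$\mathbb E\exp\{-\mathbf 1_EW(f)/32\}\le\exp\{-u(f)/128+2N\delta\}. \tag{7}$$

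**Step 3: the minimizer.** Let $\overline W(f)$ be the average of $\mathbf 1_EW(f)$ over the training tasks and orderings. Apply Jensen's inequality to the orderings and independence to the tasks. Then (7) gives
$$\mathbb E\exp\big\{T\,[u(f)/128-\overline W(f)/32-2N\delta]\big\}\le1.$$
Let $\tilde f$ be a net point closest to $\hat f$. Summing over the net and applying Jensen's inequality again,
$$\mathbb E\,u(\tilde f)\le4\,\mathbb E\overline W(\tilde f)+256N\delta+128\log\mathcal N/T.$$
Passing between $\tilde f$ and $\hat f$ changes $\widehat R_S$ and $u$ by at most $2/T$. Removing the indicator from $\overline W$ costs at most $N^2\delta\le1/T$ in expectation. Since $\hat f$ minimizes $\widehat R_S$, we obtain
$$\mathbb E\,u(\hat f)\lesssim\inf_{f\in\mathcal F}\mathcal E_S(f)+\frac{1+\log\mathcal N}T.$$

**Step 4: one window.** Projection gives $\|\hat f_n^\flat-f_n^\circ\|_\nu^2\le\min\{\|\hat f_n-f_n^\circ\|_\nu^2,\,4\varepsilon_n\}$. Also $\sum_{n\in S_k}b_n\varepsilon_n\le2$. This is clear when $h_k=1$, and otherwise the sum is at most $17r^2h_k\bar\varepsilon_k\le17c_0$. Therefore
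$$\sum_{n\in S_k}b_n\Delta_n(\hat f^\flat)\le2u(\hat f)+2N^2\delta.$$
Apply the second form of Theorem 2 conditionally on the training data, and note that $\delta\le\bar\varepsilon_k/T$. ∎

### A.4 Proof of Theorem 4

Toss a fair coin, and draw the task from $\mathbb P$ on heads and from $\mathbb Q$ on tails. Regard the coin as part of the latent parameter. The mixed model has the same profile. Put $g_n=\Pr(\text{heads}\mid Z_{1:n})$ and $\tau_n=\operatorname{Var}(g_n)$. The sequence $\tau_n$ is nondecreasing, and
$$\tau_n=\frac18\int\frac{(d\mathbb P^{(n)}-d\mathbb Q^{(n)})^2}{d\mathbb P^{(n)}+d\mathbb Q^{(n)}}\le\frac14H^2(\mathbb P^{(n)},\mathbb Q^{(n)}).$$
We claim that
$$\tau_{k+1}-\tau_k\le\tau_{k+1}/h_k+5\sqrt\delta. \tag{8}$$

This is trivial if $h_k=1$. Otherwise, take $w=16r^2h_k$ and the weights $a_n$ of Lemma 11(b), for which $\|a\|_1\le1/(4h_k)$. Apply Theorem 1 to a prompt of length $k+1$, without the query. By (6),
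$$\Big\|g_{k+1}-\mathsf A_kg_k-\sum_na_n\mathsf A_ng_n\Big\|\le9\sqrt\delta .$$
The tower property gives $\mathbb E[(g_{k+1}-\frac12)\,\mathsf A_ng_n]=\tau_n$. Taking the inner product with $g_{k+1}-\frac12$ proves (8).

By Bayes' formula,
$$\mathbb E[(g_{k+1}-g_k)^2\mid Z_{1:k}]=g_k^2(1-g_k)^2\int\frac{(\mathsf p_k-\mathsf q_k)^2}{g_k\mathsf p_k+(1-g_k)\mathsf q_k}\ge g_k^2(1-g_k)^2H^2(\mathsf p_k,\mathsf q_k).$$
Let $R=\{\frac13\le g_k\le\frac23\}$. The law $\mathbb P^{(k)}$ is at most twice the mixed law, so
$$\mathbb E_{\mathbb P}[\mathbf 1_RH^2(\mathsf p_k,\mathsf q_k)]\lesssim\tau_{k+1}-\tau_k.$$
Outside $R$, the ratio of the two marginal densities is not in $[\frac12,2]$. Hence $\mathbb P^{(k)}(R^c)\le12H^2(\mathbb P^{(k)},\mathbb Q^{(k)})$, and on that event the truncated loss is at most $\bar\varepsilon_k$. Combining these bounds with (8) and data processing proves the theorem. ∎

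### A.5 Proof of Theorem 5

**Upper bound.** For $\mathbb Q\in\mathscr P$, let $\Lambda(\mathbb Q)$ be the log likelihood ratio of the training sample under $\mathbb Q$ against $\mathbb P$. Then
$$\mathbb E\exp\{\tfrac12\Lambda(\mathbb Q)+\tfrac T2H^2(\mathbb P^{(N)},\mathbb Q^{(N)})\}\le1.$$
The maximizer $\widehat{\mathbb Q}$ has $\Lambda(\widehat{\mathbb Q})\ge0$. Summing over $\mathscr P$ and using Jensen's inequality gives
$$\mathbb EH^2(\mathbb P^{(N)},\widehat{\mathbb Q}^{(N)})\le2\log|\mathscr P|/T.$$

Let $\zeta=\Pr\{H^2(\hat\rho_k,\rho_\theta)>\bar\varepsilon_k\mid Z_{1:k}\}$, so that $\mathbb E\zeta\le\delta$. By convexity of $H^2$, we have $H(\mathsf p_k,\hat\rho_k)\le\sqrt{\bar\varepsilon_k}+\sqrt{2\zeta}$. If $\hat{\mathsf q}_k$ is kept, then $H(\mathsf p_k,\hat{\mathsf q}_k)\le3\sqrt{\bar\varepsilon_k}+\sqrt{2\zeta}$. If it is replaced, then $H(\mathsf p_k,\hat{\mathsf q}_k)\ge\sqrt{\bar\varepsilon_k}-\sqrt{2\zeta}$. In both cases,
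$$H(\mathsf p_k,\hat{\mathsf p}_k)\le\min\{H(\mathsf p_k,\hat{\mathsf q}_k),3\sqrt{\bar\varepsilon_k}\}+2\sqrt{2\zeta}.$$
Part (i) now follows from Theorem 4, data processing, and $\sqrt\delta\le\bar\varepsilon_k/T$.

**A family of tasks.** Put $a_n=(1-1/L)^n$ and $M=2K\lceil1/(Ka_k)\rceil$. Then $a_k\le1/e$ and $2\le Ma_k\le4$. Let the input $x$ be uniform on $[L]^M$. Under task $j\in[M]$, let $LY$ be uniform on $[L]\setminus\{x_j\}$.

Any two tasks are at squared Hellinger distance $2/L$. A constant estimator therefore gives the profile $\varepsilon_n=\max\{2/L,1/(n+1)\}$, for every $\delta$ and every meta-distribution on this family. Since $k\ge L$, we have $\bar\varepsilon_k=2/L$.

Let $J_n$ be the set of tasks consistent with the first $n$ examples. The posterior is the prior restricted to $J_n$ and renormalized. The set $J_n$ contains the true task, and contains each other task independently with probability $a_n$.

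Divide $[M]$ into $2K$ cells of equal size, and label task $j$ by its cell $(\gamma(j),s(j))\in[K]\times\{\pm1\}$. For $0<\alpha\le\frac12$ and $\omega\in\{\pm1\}^K$, define
$$\mathbb P^\omega(j)=\frac{1+\alpha\,\omega_{\gamma(j)}s(j)}M.$$
Each $\mathbb P^\omega$ is at least half the uniform prior. Let $\mathcal G$ be the event that $J_k=\{j,j'\}$ with $s(j)=1$ and $s(j')=-1$. Under every task,
$$\Pr(\mathcal G)=\tfrac M2a_k(1-a_k)^{M-2}\ge e^{-8}. \tag{9}$$

**Lower bound.** We use Assouad's method with $\alpha^2=K/(8T)$. Fix a context in $\mathcal G$. The posterior mass $\pi_j$ lies in $[\frac14,\frac34]$. Let $\omega'$ be $\omega$ with coordinate $\gamma(j)$ flipped. The flip changes the posterior log odds by at least $2\alpha$, and hence changes $\pi_j$ by at least $3\alpha/8$.

For the next example, the event $\{x_j\ne x_{j'},\ LY=x_{j'}\}$ has predictive probability $\pi_j/L$. Therefore
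$$H^2(\mathsf p_k^\omega,\mathsf p_k^{\omega'})\ge\frac{\alpha^2}{32L}.$$

On the other hand, $H^2(\mathbb P^\omega,\mathbb P^{\omega'})\le2\alpha^2/K=1/(4T)$. The two laws of the training data are thus within total variation $\frac12$, even if the $T$ tasks are revealed exactly. At this context, the risks of any estimator under $\omega$ and $\omega'$ consequently sum to at least $\alpha^2/(128L)$.

Average over $\omega$, and integrate over contexts in $\mathcal G$ against half their law under the uniform prior. By (9), the resulting lower bound is of order $K/(LT)$, which proves (ii). ∎

### A.6 Proofs of Theorem 6 and Corollary 7

Use the family of Appendix A.5 with $K=1$ and $\alpha=\frac12$. Let $\pi^\pm$ and $f^\pm$ be the posteriors and Bayes predictors of $\mathbb P^\pm$, and take $f=f^+$.

We have $m_j(x)=\text{const}-x_j/(L(L-1))$. Let $\sigma^2\asymp L^{-2}$ be the variance of $m_j(X)$. The coordinates of the query are independent, and $\sum_j(\pi^+_j-\pi_j^-)=0$. Hence
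$$\mathbb E[(f_n^+-f_n^-)^2\mid Z_{1:n}]=\sigma^2\sum_j(\pi_j^+-\pi_j^-)^2 .$$

The sum vanishes if $|J_n|=1$. It is always at most $6/|J_n|$, because $\pi_j^\pm\le3/|J_n|$. Since $|J_n|-1$ is binomial with parameters $(M-1,a_n)$, we have $\Pr(|J_n|\ge2)\le Ma_n$ and $\mathbb E|J_n|^{-1}\le1/(Ma_n)$. Under $\mathbb P^-$, it follows that
$$\Delta_n(f)\le6\sigma^2\min\{Ma_n,1/(Ma_n)\}\le24\sigma^2e^{-|n-k|/L}.$$
Under $\mathbb P^+$, we have $\Delta_n(f)=0$. This proves (i).

At $n=k$, the sum equals $\frac12$ on $\mathcal G$. Both prompt laws are at least half the law under the uniform prior. Moreover $(g-f^+)^2+(g-f^-)^2\ge\frac12(f^+-f^-)^2$. By (9), the two excess risks of any $g$ sum to at least $e^{-8}\sigma^2/8$. This proves (ii). ∎

For Corollary 7, fix $k\in[L,N)$ and let $D$ be its distance from $S$. By (i), $\mathcal E_S(f)\lesssim NL^{-2}e^{-D/L}$ under both meta-distributions. The rule produces the same predictor in the two cases, so (ii) and (2) give
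$$L^{-2}\lesssim r^6NL^{-2}e^{-D/L}+r^2N^{-3}.$$
Since $L\le N$ and $r\asymp\log N$, the last term can be absorbed for large $N$. Hence $D\lesssim L\log N$.

There are at least $N/2$ such values of $k$, so $|S|\gtrsim N/(L\log N)$. Finally, $|S|\ge1$ and $\sum_{n<N}\varepsilon_n\le2N/L+1+\log N$, which gives the stated bound. ∎

## Appendix B. Helper Polynomial Inequalities

We use Markov's inequality (DeVore and Lorentz, 1993, Chapter 4): if a polynomial $P$ of degree at most $r$ satisfies $|P|\le m$ on an interval of length $w$, then $|P'|\le2r^2m/w$ on that interval.

**Lemma 11 (Stable extrapolation weights).** *Let $r\ge2$ and $h\ge1$ be integers, and let $w=16r^2h$.*

*(a) Suppose that $S_k=S\cap[k-w,k]$ meets every closed subinterval of $[k-w,k]$ of length $h$, and that $b_n\le h$ on $S_k$. Then the weighted least-squares fit of degree less than $r$ to values $(y_n)_{n\in S_k}$ is unique. Its value at $k$ is $\sum_nc_ny_n$, where the $c_n$ reproduce polynomials of degree less than $r$ and*
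$$\sum_nc_n^2/b_n\le2/h,\qquad\|c\|_1\le6r.$$

*(b) There are weights $(a_n)_{k+1-w\le n\le k}$ with $\|a\|_1\le1/(4h)$ such that $\sum_na_nP(n)=P(k+1)-P(k)$ for every polynomial $P$ of degree less than $r$.*

*Proof.* (a) Let $P$ have degree less than $r$, and let $m=\max_{[k-w,k]}|P|$. By Markov's inequality, $|P|\ge m/2$ on a subinterval of length $4h$. Its first and last quarters both contain points of $S_k$, so the weights $b_n$ in it sum to at least $2h$. Thus
$$P(k)^2\le m^2\le\frac2h\sum_{n\in S_k}b_nP(n)^2.$$
Consequently $\langle P,Q\rangle=\sum_nb_nP(n)Q(n)$ is an inner product on these polynomials, and the fit is unique. Evaluation at $k$ is represented by a polynomial $Q_0$ with $\langle Q_0,Q_0\rangle\le2/h$. The fitted value has weights $c_n=b_nQ_0(n)$, which gives the first bound. By Cauchy–Schwarz, $\|c\|_1^2\le(2/h)(w+h)\le36r^2$.

(b) Let $m$ be the maximum of $|P|$ on $[k+1-w,k+1]$. Let $m'$ be its maximum over the integers $k+1-w,\dots,k$. Every point of the interval is within distance one of such an integer, so $m\le m'+m/(8h)$ and $m\le2m'$. Hence
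$$|P(k+1)-P(k)|\le\frac m{8h}\le\frac{m'}{4h}.$$
The Hahn–Banach theorem extends this functional to all of $\ell^\infty$ on these integers without increasing its norm. The extension is given by the required weights. ∎
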